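\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}

\title{Non-Smooth Kernel Machines Are Nearly as Easy to Train\\ as to Evaluate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belkin, Ma and Mandal observed that Laplacian kernel machines fit even random labels in a few epochs, while Gaussian ones may need a thousand. They conjectured that the cause is the type of non-smoothness of the kernel. We prove a form of this conjecture for arbitrary data in any dimension.

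First, we show that a simple version of sequential minimal optimization trains any Laplacian kernel machine with a convex loss, including the hard-margin SVM, to relative accuracy $\epsilon$ in $O(\sqrt{\log n}\,\log(2\ell)\log(1/\epsilon))$ epochs. Here $n$ is the number of points and $\ell\le n^2$ is the number of dyadic scales among their distances. The constant is absolute, and the factor $\sqrt{\log n}$ is necessary for methods of this kind. For Mat\'ern kernels of order $\nu<1$ that factor becomes $(\log n)^\nu$. For $\nu>1$ polynomially many epochs can be required.

Second, we show that a Laplacian SVM with $s$ support vectors in $\R^d$ can be trained to high accuracy in $nsd$ operations, up to logarithmic factors. This is the cost of evaluating the trained classifier on its own training set. More generally, in that time one can match the best machine with $s$ centers, using more centers only by a polylogarithmic factor.

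Both upper bounds also hold for the tangent kernels of deep ReLU networks.
\end{abstract}

\section{Introduction}

How much computation does it take to train a classifier? For kernel machines this is a question about convex optimization. Given data $(x_i,y_i)$, $i=1,\ldots,n$, a kernel $K$ with Reproducing Kernel Hilbert Space (RKHS) $\cH$, and a convex loss $l$, one looks for
\[
f^*=\arg\min_{f\in\cH}\ \tfrac12\|f\|_\cH^2+\sum_i l(f(x_i),y_i).
\]
Allowing the loss to take the value $+\infty$ includes interpolation and the hard-margin SVM. Direct methods require factoring an $n\times n$ matrix. Iterative methods use about $n^2$ kernel values per epoch. The standard bounds on their number of epochs grow polynomially with the condition number, the inverse regularization parameter or the norm of the solution. When noisy labels are fitted exactly, all three can be arbitrarily large.

The experiments of Belkin, Ma and Mandal~\cite{BMM} suggest that for some kernels much more is true. On MNIST their Laplacian kernel machine fitted the true labels in 4 epochs and random labels in 7. The Gaussian machine took 20 and 873. They related the first pair of numbers to the behavior of ReLU networks~\cite{ZBH}, and conjectured that the speed of optimization is governed by the type of non-smoothness. The statistical questions raised in their paper have since been studied extensively (see, e.g.,~\cite{MSA,BS}). Here we take up the computational one. Our results are as follows.

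\begin{itemize}
\item {\bf A few epochs suffice on every data set.} In Section~\ref{sec:epochs} we analyze sequential minimal optimization (SMO)~\cite{Platt}, which changes two coefficients at a time. The first is chosen at random and the second greedily. For the Laplacian kernel and any convex loss, the expected error halves every
\[
O\big(\sqrt{\log n}\,\cdot\min\{\log n,\ \log\log(4\Delta)\}\big)
\]
epochs, where $\Delta$ is the ratio of the largest to the smallest distance between data points. The dimension, bandwidth, labels and amount of regularization do not enter.

\item {\bf Training costs little more than evaluation.} In Section~\ref{sec:sparse} we replace $n^2$ by $ns$, up to logarithms, where $s$ is the number of support vectors. The same algorithm competes with the best expansion on any $s$ data points, also for interpolation and ridge regression.

\item {\bf Smoothness determines the number of epochs.} In Section~\ref{sec:lower} we prove lower bounds for every rule of choosing the two coefficients. For the Mat\'ern kernel of order $\nu<1$, on data with a bounded number of scales, the worst-case number of epochs is $\Theta((\log n)^\nu)$. For $\nu>1$ equally spaced points on a line can require $\Omega(n^{2\nu-2})$ epochs, and for the Gaussian kernel exponentially many. For these smoother kernels, a nearly quadratic algorithm of any kind would give one for general positive definite linear systems.
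\end{itemize}

We now place these results among earlier work and describe their limits.

\noindent{\bf Known rates for SMO depend on conditioning.} Choosing the second index by its gain is common practice~\cite{FCL,GI}. The published guarantees that we know of are either polynomial in $1/\epsilon$ and the size of the feasible box~\cite{LS}, or linear with a rate that depends on the instance~\cite{TY,RMS}. For example, the rates in~\cite{RMS} are proportional to a constant of strong convexity type, which degenerates as data points approach each other. Several of these analyses decompose a direction into two-coordinate moves without cancellation, and we take that device from them. Our contribution is a decomposition which nearly preserves the squared RKHS norm.

\noindent{\bf Fast solvers.} Kernel least squares can be accelerated by preconditioning the top of the spectrum~\cite{MB,RCR}. Positive definite systems can be solved in nearly quadratic time if they are well conditioned apart from sufficiently few large eigenvalues~\cite{DS}. Nearly linear time is possible for evenly spread points in fixed dimension~\cite{SSO}, and almost linear time for Gaussian SVMs on data of logarithmic dimension and small radius~\cite{GSZ}. We make no assumption of these kinds, and we allow inequality constraints. Bottou and Lin~\cite{BL} identify two costs facing a general SVM solver: a cubic one for the linear system on the free support vectors, and $ns$ for checking the answer. For non-smooth kernels only the second remains.

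\noindent{\bf Sparse solutions.} Greedy methods are known to match the best $s$-sparse solution at the price of multiplying $s$ by a restricted condition number~\cite{SSZ}. For general dictionaries a polylogarithmic factor is out of reach under standard complexity assumptions~\cite{FKT}. We obtain such a factor for translates of a non-smooth kernel, although these translates can be arbitrarily close to each other. The algorithm merges nearby support vectors, an idea used in budgeted SVM training~\cite{WCV}.

\noindent{\bf Why non-smoothness helps.} A kernel with a cusp is a mixture of Gaussians with substantial weight on every small bandwidth. Its norm therefore controls the imbalance between positive and negative coefficients at every scale. This lets us match positive to negative coefficients cheaply along a random tree. The ingredients have precedents. Random hierarchical partitions and their use for transport go back to~\cite{Bartal,Charikar}, random partitions of unity to~\cite{LN}, and the representation of kernels by random partitions to~\cite{RR}. Ball~\cite{Ball} bounded the smallest eigenvalue of a Euclidean distance matrix in terms of the separation of the points. The solver of~\cite{KOSZ} for graph Laplacians likewise gets its speed from simple updates and a good tree. For SMO our tree is needed only in the proof.

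\noindent{\bf A remark on scope.} The experiments in~\cite{BMM} used preconditioned SGD, which we do not analyze. For exact steps on single coefficients the analogue of our theorem is false (Section~\ref{sec:lower}). We count operations in exact arithmetic, and our statements about networks concern their tangent kernels. We leave open the borderline order $\nu=1$, and whether the dependence on the number of scales is needed for $1/2\le\nu<1$.

\section{Setup}

Let $x_1,\ldots,x_n\in\R^d$, $n\ge2$, be distinct, and let $r_{ij}=\|x_i-x_j\|$. We absorb the bandwidth into the data. Let $\ell$ be the number of distinct values of $\lfloor\log_2r_{ij}\rfloor$, $i\ne j$, so that $\ell\le\min\{n^2,\,2+\log_2\Delta\}$. When we need the absolute scale, $D\ge2$ is a number with $1/D\le r_{ij}\le D$ for all $i\ne j$.

Kernels are normalized by $K(x,x)=1$, and $K$ also denotes the kernel matrix. For $\alpha\in\R^n$ put $f_\alpha=\sum_i\alpha_iK(x_i,\cdot)$. Then $\|f_\alpha\|_\cH^2=\|\alpha\|_K^2:=\alpha^TK\alpha$. The Mat\'ern kernel of order $\nu>0$, as a function of $r=\|x-z\|$, is
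\begin{equation}\label{eq:matern}
K_\nu(r)=\frac1{4^\nu\Gamma(\nu)}\int_0^\infty e^{-ar^2}\,a^{-1-\nu}e^{-1/(4a)}\,da .
\end{equation}
The Laplacian kernel is $K_{1/2}(r)=e^{-r}$. The Gaussian kernel is $e^{-r^2/2}$.

\paragraph{Rough kernels.} For $0<\nu<1$ let $H_\nu(r)=\int_1^\infty e^{-ar^2}a^{-1-\nu}da$. We call a kernel on a subset of $\R^d$ \emph{$\nu$-rough}, with constant $c_0$, if
\begin{equation}\label{eq:rough}
1-K(x,z)\le c_0\|x-z\|^{2\nu}\qquad\text{and}\qquad c_0K-H_\nu\ \text{ is positive semidefinite.}
\end{equation}
By Eq.~\ref{eq:matern}, $K_\nu$ is $\nu$-rough with a constant independent of $d$. In Section~\ref{sec:lower} we check the same for ReLU tangent kernels. Below, $C$ and $c$ denote positive constants that depend only on $\nu$ and $c_0$ and may change from line to line.

\paragraph{The training problem.} By convex duality, $f^*=f_{\alpha^*}$, where $\alpha^*$ minimizes
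\[
F(\alpha)=\tfrac12\|\alpha\|_K^2+\sum_{i=1}^n\phi_i(\alpha_i)
\]
and $t\mapsto\phi_i(-t)$ is the conjugate of $l(\cdot,y_i)$. We allow any closed convex $\phi_i:\R\to\R\cup\{+\infty\}$ with $\phi_i(0)=0$. Interpolation is $\phi_i(t)=-y_it$. Ridge regression adds $\lambda t^2/2$. The SVM, with $y_i=\pm1$, takes $-y_it$ on the interval $0\le y_it\le M$, and $M=\infty$ gives the hard margin. An unpenalized offset adds the constraint $\sum_i\alpha_i=0$. In every case, with $F^*=F(\alpha^*)$, strong convexity gives
\begin{equation}\label{eq:strong}
\sup_x|f_\alpha(x)-f^*(x)|^2\le\|f_\alpha-f^*\|_\cH^2\le2\,(F(\alpha)-F^*)
\end{equation}
for feasible $\alpha$.

\paragraph{Moves and epochs.} Let $e_1,\ldots,e_n$ be the standard basis, $e_0=0$, and $\rho_{ij}=\|e_i-e_j\|_K$. Thus $\rho_{i0}=1$. For a rough kernel and $i,j\ge1$, Eq.~\ref{eq:rough} gives
\begin{equation}\label{eq:rho}
c\min\{1,r_{ij}^{2\nu}\}\le\rho_{ij}^2\le\min\{4,\,2c_0r_{ij}^{2\nu}\}.
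\end{equation}
A \emph{move} is a vector $v=t(e_i-e_j)$ with $1\le i\le n$, $0\le j\le n$ and $j\neq i$. We call $i$ its \emph{first index}, $|t|$ its \emph{size}, and $F(\alpha)-F(\alpha+v)$ its \emph{gain} at $\alpha$. If there is an offset, $j=0$ is not allowed. Our version of SMO starts at $\alpha=0$ and repeats one step:
\begin{quote}
Draw $i$ uniformly from $\{1,\ldots,n\}$. Make the move of largest gain with first index $i$.
\end{quote}
If $K\alpha$ is kept up to date, a step takes $2n$ kernel evaluations and at most $n$ minimizations in one variable. These have closed forms in the examples above. An \emph{epoch} is $n$ steps, so it costs $O(n^2d)$, like an epoch of kernel SGD.

\section{Non-Smooth Kernel Machines Are Trained in a Few Epochs}\label{sec:epochs}

For a sufficiently large constant $C$, put
\[
\kappa=C(\log n)^\nu\chi_\nu(\ell)\ \ge2,\qquad\text{where}\quad
\chi_\nu(\ell)=\begin{cases}1,&0<\nu<1/2,\\ \log(2\ell),&\nu=1/2,\\ \ell^{\,2\nu-1},&1/2<\nu<1.\end{cases}
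\]

\begin{theorem}\label{th:epochs}
Let $K$ be $\nu$-rough. For any data and any $\phi_1,\ldots,\phi_n$ as above, with or without an offset, the iterate after $T$ steps of SMO satisfies
\[
\E F(\alpha)-F^*\le\exp\Big(-\frac{T}{12\kappa n}\Big)\,\big(F(0)-F^*\big).
\]
In particular, $O(\kappa\log(1/\epsilon))$ epochs suffice for relative accuracy $\epsilon$.
\end{theorem}

The theorem rests on a geometric fact. Call a decomposition $u=\sum_pv_p$ \emph{conformal} if every non-zero entry of every $v_p$ has the sign of the corresponding entry of $u$.

\begin{proposition}\label{pr:dec}
Let $K$ be $\nu$-rough, $u\in\R^n$ and $G_1,\ldots,G_n\ge0$. There are a conformal decomposition $u=\sum_pv_p$ into moves and positive integers $N_i$, with $\sum_iN_iG_i\le12\sum_iG_i$, such that the following holds.
\begin{enumerate}
\item Each $i$ is the first index of at most $N_i$ moves. If $\sum_iu_i=0$, no move uses the index $0$.
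\item For each $i\ge1$, the moves involving $i$ are divided into at most $(\ell+1)N_i$ \emph{bundles}. For a bundle $b$, let $m_b$ be the total size of its moves and $\rho_b$ the largest $\rho_{ij}$ among them. Summing over all bundles of all indices,
\[
\sum_p\|v_p\|_K^2\le\sum_bm_b^2\rho_b^2\le\kappa\|u\|_K^2 .
\]
\end{enumerate}
\end{proposition}

\noindent We prove this in Section~\ref{sec:tree}. The bundles will be needed only in Section~\ref{sec:sparse}.

\begin{proof}[Proof of Theorem~\ref{th:epochs}]
Let $\alpha$ be the current iterate and $G_i\ge0$ the largest gain of a move with first index $i$. Apply Proposition~\ref{pr:dec} to $u=\alpha^*-\alpha$. If $u_i\ne0$, the $i$-th entry of $v_p$ is $\mu_{pi}u_i$, where $\mu_{pi}\ge0$ and $\sum_p\mu_{pi}=1$. For $0<\theta\le1$, convexity gives
\[
\phi_i(\alpha_i+\theta\mu_{pi}u_i)-\phi_i(\alpha_i)\le\theta\mu_{pi}\big(\phi_i(\alpha_i^*)-\phi_i(\alpha_i)\big).
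\]
Summing over $i$ and $p$ and expanding the quadratic term,
\begin{align*}
\sum_p\big(F(\alpha+\theta v_p)-F(\alpha)\big)
&\le\theta\Big(\alpha^TKu+\sum_i\big(\phi_i(\alpha_i^*)-\phi_i(\alpha_i)\big)\Big)+\frac{\theta^2}2\sum_p\|v_p\|_K^2\\
&\le\theta\Big(F^*-F(\alpha)-\frac12\|u\|_K^2\Big)+\frac{\theta^2\kappa}2\|u\|_K^2 .
\end{align*}
For $\theta=1/\kappa$ the terms with $\|u\|_K^2$ cancel. Each $\theta v_p$ is a permitted move, and its gain is at most $G_i$ for its first index $i$. Therefore
\begin{equation}\label{eq:gap}
F(\alpha)-F^*\le\kappa\sum_iN_iG_i\le12\kappa\sum_iG_i .
\end{equation}
The expected gain of a step is $\frac1n\sum_iG_i$. So each step multiplies the expectation of $F(\alpha)-F^*$ by at most $1-1/(12\kappa n)$.
\end{proof}

\noindent{\bf Remark.} Consider interpolation, ridge regression or the SVM with $|y_i|\le1$. At $\alpha=0$ we have $G_i\le2/\min_j\rho_{ij}^2$, so Eqs.~\ref{eq:rho} and~\ref{eq:gap} give
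\begin{equation}\label{eq:start}
F(0)-F^*\le C\kappa nD^2 .
\end{equation}
By Eq.~\ref{eq:strong} and Markov's inequality, SMO for interpolation fits any $\pm1$ labels with margin $1/2$ after $O(\kappa\log(nD))$ epochs, with probability at least $1-1/n$.

\subsection{Matching along a random tree}\label{sec:tree}

We need random partitions whose cells have slightly blurred boundaries. With sharp boundaries and the Laplacian kernel, a close pair of points would contribute the same expected cost at every coarser scale. Blurring over a width $w$ stops this after $\log(1/w)$ scales. We apply the sparsemax map~\cite{MA} to the scores that define a max-stable field of Brown--Resnick type~\cite{KSH}. Say that a function is \emph{active} at a point if it is positive there.

\begin{lemma}\label{le:soft}
Let $0<w\le1$. There is a random countable family of functions $\psi_\iota:\R^d\to[0,1]$ with $\sum_\iota\psi_\iota=1$ such that, for all $x,z$ and $r=\|x-z\|$:
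\begin{enumerate}
\item the expected number of $\psi_\iota$ active at both $x$ and $z$ is at most $e^{w-r^2}$;
\item $\E\sum_\iota\psi_\iota(x)\psi_\iota(z)=q\,\E e^{-Zr^2}$ for some $0<q\le1$ and some random variable $Z\ge1$;
\item $1-\E e^{-Zr^2}\le24\min\{r,\,r^2/w\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\xi_\iota)$ be a Poisson process on $\R$ with intensity $e^{-\xi}d\xi$, and give its points independent marks $g_\iota\sim\mathcal N(0,8I_d)$. Define
\[
S_\iota(x)=\xi_\iota+\langle g_\iota,x\rangle-4\|x\|^2,\qquad \psi_\iota(x)=\frac{(S_\iota(x)-\vartheta(x))_+}{w},
\]
where $\vartheta(x)$ is the unique number for which $\sum_\iota\psi_\iota(x)=1$. Since $\|g_\iota\|$ has all exponential moments, almost surely only finitely many scores $S_\iota$ exceed a given level somewhere on a given ball. So locally the vector $\psi(x)=(\psi_\iota(x))$ is the Euclidean projection of finitely many numbers $S_\iota(x)/w$ onto the simplex. In particular it is locally Lipschitz. If $\psi_\iota$ is active at $x$, then $S_\iota(x)>\max_{\iota'}S_{\iota'}(x)-w$.

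Translating the argument by $v$ replaces $(\xi,g)$ by $(\xi+\langle g,v\rangle-4\|v\|^2,\ g-8v)$. This map preserves volume and the quantity $\xi+\|g\|^2/16$, hence the intensity of the marked process. Thus the law of the family is invariant under translations, and clearly also under orthogonal maps. In particular, the scores at any fixed point form a Poisson process with intensity $e^{-\xi}d\xi$.

Put $A_x=\langle g,x\rangle-4\|x\|^2$ and $A=\min\{A_x,A_z\}$. Suppose a point $(\xi,g)$ added to the process is active at both $x$ and $z$. Then at the one attaining the minimum, no other score exceeds $\xi+A+w$. This has probability $\exp(-e^{-\xi-A-w})$. By the Mecke formula for Poisson processes, the expectation in part~1 is at most
\[
\E\int_\R e^{-\xi}\exp(-e^{-\xi-A-w})\,d\xi=e^w\,\E e^{A}\le e^w\,\E e^{(A_x+A_z)/2}=e^{w-r^2}.
\]

Let $N\ge1$ be the number of functions active at the origin. It depends only on the $\xi_\iota$, and $\E(N-1)\le e^w-1\le2w$ by part~1. Almost surely no $\xi_\iota$ equals $\vartheta(0)$, so the active set is constant near the origin. For a unit vector $v$ and an active $\psi_\iota$, the number $w\,\partial_v\psi_\iota(0)$ is $\langle g_\iota,v\rangle$ minus the average of these $N$ inner products. Given the $\xi_\iota$, the mean of $\|\partial_v\psi(0)\|_2^2$ is therefore $8(N-1)/w^2$. Using $\sqrt{N-1}\le N-1$, we get
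\[
\E\|\partial_v\psi(0)\|_2^2\le16/w,\qquad\E\|\partial_v\psi(0)\|_2\le2\sqrt8 .
\]
By invariance these bounds hold at every point. Integrate along the segment from $x$ to $z$, using Cauchy--Schwarz with the first bound and $\|\psi(x)-\psi(z)\|_2\le\sqrt2$ with the second. This gives
\[
\E\|\psi(x)-\psi(z)\|_2^2\le16\min\{r,r^2/w\}.
\]

The kernel $\E\sum_\iota\psi_\iota(x)\psi_\iota(z)$ is positive semidefinite and, by invariance, equals a function $\Pi(r)$. Restricting to a coordinate axis shows that $\Pi$ does not depend on $d$. The last display says that $\Pi(0)-\Pi(r)\le8\min\{r,r^2/w\}$, which also makes the kernel continuous. By Schoenberg's theorem~\cite{Sch}, a continuous radial kernel that is positive semidefinite in every dimension has the form $q\,\E e^{-Zr^2}$ with $Z\ge0$. Here $1\ge q=\Pi(0)\ge\E(1/N)\ge e^{-w}>1/3$, which gives part~3. Finally, $\Pi(r)\le e^{w-r^2}$ for all $r$ by part~1, and this forces $Z\ge1$.
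\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:dec}]
\emph{The tree.} Let $R$ be the smallest power of two with $R^2\ge2\log n+2$. For $i\ne j$, let $k_{ij}$ be the least integer $k\ge0$ with $2^kr_{ij}\ge R$. It depends only on $\lfloor\log_2r_{ij}\rfloor$, so the set of \emph{levels} $\cL=\{0\}\cup\{k_{ij}\}$ has at most $\ell+1$ elements. For $k\in\cL$ take independent families $\psi^k$ from Lemma~\ref{le:soft} with $w=1/(\ell+1)$. Independently, let $\log_2\zeta$ be uniform on $[0,1]$.

A \emph{node} of level $k\in\cL$ is a tuple $Q=(\iota_h)_{h\in\cL,\,h\le k}$. Put
\[
\psi_Q(x)=\prod_{h\in\cL,\ h\le k}\psi^h_{\iota_h}(\zeta2^hx),\qquad u(Q)=\sum_iu_i\psi_Q(x_i).
\]
The parent of a node is obtained by deleting its last entry, and the root is the empty tuple. Each $\psi_Q$ above the last level is the sum of the functions of its children. We keep only the finitely many nodes that are active at some data point. Let $N_i$ be the number of leaves active at $x_i$. By part~1 of the lemma and independence, $\E N_i\le e^{w|\cL|}\le e$.

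\smallskip
\emph{The energy of the tree.} We claim that
\begin{equation}\label{eq:energy}
\cE:=\sum_{k\in\cL}4^{-\nu k}\sum_{Q\text{ of level }k}u(Q)^2\qquad\text{satisfies}\qquad\E\,\cE\le C\chi_\nu(\ell)\|u\|_K^2 .
\end{equation}
Let $W(a)=\sum_{i,j}u_iu_je^{-ar_{ij}^2}\ge0$. Let $V_k=\sum_{h\in\cL,\,h\le k}4^hZ_h\ge4^k$, where the $Z_h$ are independent copies of $Z$. Given $V_k$, the variable $\zeta^2V_k$ has density $1/(a\log4)$ on $[V_k,4V_k]$. By part~2 of the lemma and independence of the levels,
\[
\E\sum_{Q\text{ of level }k}u(Q)^2\le\E\,W(\zeta^2V_k)\le\int_{4^k}^\infty W(a)\Pr(V_k\ge a/4)\,\frac{da}a .
\]
Write $t_k=a4^{-k}$. By Markov's inequality and part~3,
\[
\Pr(V_k\ge a/4)\le C\big(1-\E e^{-V_k/a}\big)\le C\sum_{h=0}^k\big(1-\E e^{-Z4^h/a}\big)\le C\min\Big\{\frac1{\sqrt{t_k}},\frac1{wt_k}\Big\}.
\]
Since $4^{-\nu k}=t_k^\nu a^{-\nu}$, it follows that
\[
\E\,\cE\le C\int_1^\infty W(a)\,a^{-1-\nu}\sum_{k:\ t_k\ge1}\min\big\{t_k^{\nu-1/2},\ t_k^{\nu-1}/w\big\}\,da .
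\]
Split the inner sum at $t_k=w^{-2}$. Both parts are geometric series, and their total is at most $C\chi_\nu(\ell)$. The remaining integral is $u^TH_\nu u\le c_0\|u\|_K^2$. This proves Eq.~\ref{eq:energy}.

\smallskip
\emph{A good tree.} Consider three events:
\begin{enumerate}
\item[(a)] for every $i\ne j$, no function $\psi^{k}_\iota(\zeta2^{k}\,\cdot)$ with $k=k_{ij}$ is active at both $x_i$ and $x_j$;
\item[(b)] $\cE\le4\,\E\,\cE$;
\item[(c)] $\sum_iN_iG_i\le12\sum_iG_i$.
\end{enumerate}
The first fails with probability at most $\binom n2e^{1-R^2}<1/4$. By Markov's inequality each of the others fails with probability at most $1/4$. Fix a tree for which all three hold.

\smallskip
\emph{The matching.} By (a), each leaf $Q$ is active at exactly one data point $x_i$. If $u_i\ne0$, place on $Q$ a token with owner $i$ and signed mass $u_i\psi_Q(x_i)$. The masses owned by $i$ add up to $u_i$.

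Now work up the tree. At each node collect the tokens passed up by its children. While two of them have opposite signs, take one of the two with smallest absolute mass. Say it has mass $t$ and owner $i$, and the other has owner $j$. Record the move $t(e_i-e_j)$, delete the first token and add $t$ to the second, deleting it too if its mass becomes zero. When no such pair is left, pass the remaining tokens to the parent. At the root, record $t(e_i-e_0)$ for each remaining token of mass $t$ and owner $i$.

The recorded moves form a conformal decomposition of $u$. The tokens passed up by a node $Q$ have one sign and total mass $u(Q)$. In particular, none remain at the root if $\sum_iu_i=0$. Every move uses up a token owned by its first index. This proves part~1.

For a node $Q$ other than the root, let the bundle $(i,Q)$ consist of the moves, recorded at the parent of $Q$, that use a token of $i$ passed up by $Q$. At most $N_i$ nodes of each level are active at $x_i$, so $i$ has at most $(\ell+1)N_i$ non-empty bundles. Also $\sum_im_{(i,Q)}\le|u(Q)|$.

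Let $Q$ have level $k>0$, and let a move of the bundle $(i,Q)$ join $i$ and $j$. The parent of $Q$ is active at both $x_i$ and $x_j$. By (a), the level $k_{ij}\in\cL$ exceeds that of the parent, so $k_{ij}\ge k$ and $r_{ij}<2R\,2^{-k}$. By Eq.~\ref{eq:rho}, $\rho_{(i,Q)}^2\le CR^{2\nu}4^{-\nu k}$. The same bound holds for $k=0$, because all $\rho_{ij}^2\le4$. Hence
\[
\sum_bm_b^2\rho_b^2\le CR^{2\nu}\,\cE\le C(\log n)^\nu\chi_\nu(\ell)\,\|u\|_K^2
\]
by (b) and Eq.~\ref{eq:energy}. The other inequality in part~2 holds because every move lies in a bundle.
\end{proof}

\section{Training Costs Little More Than Evaluating the Trained Classifier}\label{sec:sparse}

Evaluating a machine with $s$ centers on the training set by direct summation takes $O(nsd)$ operations. When $s\ll n$ this is much less than one epoch. We now show that it is nearly enough to find the machine. Write $\|\alpha\|_0$ for the number of non-zero entries, and let $F_s$ be the minimum of $F$ over feasible vectors with at most $s$ of them.

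\begin{theorem}\label{th:sparse}
Let $K$ be $\nu$-rough and computable in $O(d)$ operations, and let $|y_i|\le1$. Consider interpolation, ridge regression, or the hard- or soft-margin SVM, with or without an offset. Given $1\le s\le n$, $D$ and $0<\epsilon<1$, a randomized algorithm uses $nsd\,\polylog(nD/\epsilon)$ operations and, with probability at least $1-1/n$, returns a feasible $\alpha$ with
\[
\|\alpha\|_0\le s\,\polylog(nD/\epsilon)\qquad\text{and}\qquad F(\alpha)\le F_s+\epsilon .
\]
In particular, if $f^*$ has at most $s$ support vectors, then $\sup_x|f_\alpha(x)-f^*(x)|\le\sqrt{2\epsilon}$.
\end{theorem}

\begin{proof}
In all these problems $F(\alpha)=\frac12\alpha^T(K+\lambda I)\alpha-y^T\alpha$ on the feasible set, with $\lambda\ge0$. We put $M=\infty$ when there are no inequality constraints. In this proof the norm $\|\cdot\|$ on coefficients and the numbers $\rho_{ij}$ refer to $K+\lambda I$. Proposition~\ref{pr:dec} remains true for this norm. Indeed, each $\rho_b^2$ grows by at most $2\lambda$, while $\sum_bm_b^2\le\sum_iu_i^2$ and $\kappa\ge2$. We maintain $g=(K+\lambda I)\alpha-y$ and put $g_0=0$. If there is an offset, the index $0$ is omitted throughout.

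\smallskip
\emph{Buckets.} We first build sets of indices, called buckets, each with a number $\hat\rho$ that bounds $\rho_{ij}$ for all pairs in it. Every index will lie in $O(\log n\log D)$ buckets. Every pair $i\ne j$ will share a bucket with $\hat\rho^2\le\Lambda\rho_{ij}^2$, where $\Lambda=C\log^3n\ge1$.

One bucket contains all indices and has $\hat\rho^2=4+2\lambda$. By Eq.~\ref{eq:rho} it serves the pairs with $j=0$ or $r_{ij}\ge1$. For the other pairs, map the data to dimension $d'=O(\log n)$ by a suitably scaled Gaussian matrix. By the Johnson--Lindenstrauss lemma~\cite{JL}, with probability at least $1-1/n$ all distances are multiplied by factors in $[1,2]$. This is the only use of randomness.

For every power of two $h\in[1/D,4]$ take the $d'+1$ cubic grids of side $(d'+1)h$ shifted by multiples of $h(1,\ldots,1)$, as in~\cite{Chan}. For two points at distance less than $h$, each coordinate separates them in at most one grid. So they share a cell of some grid. The non-empty cells are the remaining buckets, with $\hat\rho^2=2c_0((d'+1)^{3/2}h)^{2\nu}+2\lambda$. Both properties follow from Eq.~\ref{eq:rho}.

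\smallskip
\emph{Operations.} The \emph{estimated gain} of a feasible move $t(e_i-e_j)$ inside a bucket is $t(g_j-g_i)-t^2\hat\rho^2/2$. It is at most the true gain. Conversely, if a move has true gain $\gamma$, then the same move divided by $\Lambda$ has estimated gain at least $\gamma/\Lambda$ in some bucket. Let $S$ be the support of $\alpha$. For parameters $\tau>0$ and $0<\eta\le1/2$ we allow three operations.
\begin{enumerate}
\item Make a move with estimated gain at least $3\tau$.
\item Make a move with both indices in $S\cup\{0\}$ and estimated gain at least $\eta\tau$.
\item Take distinct $j,j'\in S$ in one bucket with $\alpha_j\alpha_{j'}>0$, $|\alpha_j|+|\alpha_{j'}|\le M$ and $\alpha_j\alpha_{j'}\hat\rho^2\le\tau$. Transfer all of one coefficient to the other, in the direction that gives the smaller value of $F$.
\end{enumerate}
In operation~3 both directions are feasible. If $j$ were chosen to receive the sum with probability $\alpha_j/(\alpha_j+\alpha_{j'})$, the change in $\alpha$ would have mean zero and $F$ would increase on average by $\alpha_j\alpha_{j'}\rho_{jj'}^2/2\le\tau/2$. The better direction does no worse. Hence every operation lowers $F(\alpha)/\tau+\|\alpha\|_0$ by at least $\eta$.

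An available operation can be found by sorting each bucket. For operation~3 it suffices to test the two smallest coefficients of each sign in absolute value. For the others, each index has some room, possibly infinite, to move up and to move down. Sweep a threshold through these amounts in decreasing order. Keep the smallest $g_i$ among indices with that much room to move up, and the largest $g_j$ among those with that much room to move down. At each threshold optimize $t$ between zero and the threshold. Including the update of $g$, one operation costs $nd\,\polylog(nD)$.

\smallskip
\emph{When no operation is available.} We claim that then
\begin{equation}\label{eq:local}
F(\alpha)-F_s\le A\tau\,(s+\eta|S|),\qquad\text{where }A=C\kappa\ell\Lambda^3\ge1 .
\end{equation}
Let $\beta$ attain $F_s$, let $B$ be its support, and put $u=\beta-\alpha$ and $L(v)=-g^Tv$. Then $F(\alpha)-F_s=L(u)-\frac12\|u\|^2$. Any move whose entries lie between $0$ and the corresponding entries of $u$ is feasible.

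Every feasible move has gain at most $\gamma=3\Lambda\tau$. Those inside $S\cup\{0\}$ have gain at most $\gamma'=\Lambda\eta\tau$. Apply this to $\theta v$, where $v$ is a feasible move and $\theta=\min\{1,\sqrt{2\gamma}/\|v\|\}$. We obtain
\begin{equation}\label{eq:slope}
L(v)\le2\gamma+\sqrt{2\gamma}\,\|v\|,
\end{equation}
and the same bound with $\gamma'$ for moves inside $S\cup\{0\}$.

Apply Proposition~\ref{pr:dec} to $u$, with $G_i=1/s$ on $B$, $G_i=1/|S|$ on $S\setminus B$, and $G_i=0$ elsewhere. Then $\sum_{B}N_i\le24s$ and $\sum_{S\setminus B}N_i\le24|S|$. At most $24s$ moves have their first index in $B$, and we bound them by Eq.~\ref{eq:slope}. At most $24|S|$ moves have no index in $B$, and we bound them by Eq.~\ref{eq:slope} with $\gamma'$.

Each remaining move joins some $i\in B$ to a \emph{partner} $j\in S\setminus B$. Group these moves by the bundles of $i$. There are at most $24(\ell+1)s$ groups. Fix one, of total size $m$, and let $\rho$ be the largest $\rho_{ij}$ in it. Note that $m\le|u_i|\le M$. Put
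\[
t=\min\Big\{\frac m2,\ \frac{\sqrt{\tau/\Lambda}}{2\rho}\Big\}.
\]
The coefficients $\alpha_j=-u_j$ of the partners have one sign, and any two partners satisfy $\rho_{jj'}\le2\rho$. So two partners with $|\alpha_j|,|\alpha_{j'}|<t$ would make operation~3 available. Thus at most one partner has $|\alpha_j|<t$. Its moves in the group add up to one feasible move of norm at most $m\rho$, to which Eq.~\ref{eq:slope} applies. For every other partner the move of size $t$ in the same direction is feasible. By Eq.~\ref{eq:slope}, the value of $L$ per unit size in that direction is at most $2\gamma/t+\sqrt{2\gamma}\rho$. The whole group therefore contributes at most
\[
2\gamma+\frac{2\gamma m}t+2\sqrt{2\gamma}\,m\rho\ \le\ C\Lambda\tau+C\sqrt{\Lambda^3\tau}\;m\rho
\]
to $L(u)$.

Sum over the three kinds of moves, using Cauchy--Schwarz and part~2 of the proposition. With $X=C\ell\Lambda^3\tau(s+\eta|S|)$ we get $L(u)\le X+\sqrt{\kappa X}\,\|u\|$. Hence $L(u)-\frac12\|u\|^2\le X+\kappa X/2$, which is Eq.~\ref{eq:local}.

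\smallskip
\emph{The algorithm.} Let $\tau_0\ge1$ be the bound in Eq.~\ref{eq:start}. Put $P=\lceil\log_2(4An\tau_0/\epsilon)\rceil$ and $\eta=1/(2AP)$. Start at $\alpha=0$. In phase $k=1,\ldots,P$ perform operations with $\tau=\tau_k=2^{-k}\tau_0$ until none is available. Stop early if the total number of operations exceeds $12A^2P^3s$. Return the iterate with the smallest value of $F$.

Since $\ell=O(\log D)$, both $A$ and $P$ are polylogarithmic in $nD/\epsilon$. Each operation enlarges the support by at most two. This gives the bounds on time and sparsity.

If some iterate has $F\le F_s$ we are done, so suppose none does. Let $\sigma_k$ be the size of the support at the end of phase $k$, with $\sigma_0=0$. During phase $k$ the quantity $\Psi=(F(\alpha)-F_s)/\tau_k+\|\alpha\|_0$ stays above $\|\alpha\|_0$ and drops by at least $\eta$ per operation. By Eq.~\ref{eq:local}, or Eq.~\ref{eq:start} for $k=1$, its initial value is at most $2As+(1+1/P)\sigma_{k-1}$. By induction, all the initial values and all $\sigma_k$ are at most $2eAPs<6APs$. So each phase has at most $6APs/\eta=12A^2P^2s$ operations, and the algorithm does not stop early. After the last phase Eq.~\ref{eq:local} gives $F(\alpha)-F_s\le4As\tau_P\le\epsilon$.
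\end{proof}

\noindent{\bf Remark.} For interpolation, $F(\alpha)-F^*=\frac12\|f_\alpha-f^*\|_\cH^2$. The algorithm then approximates the interpolant in the RKHS norm as well as the best expansion on $s$ data points does, up to $\sqrt{2\epsilon}$, without computing the interpolant.

\section{Fitting Noise: Lower Bounds, Smooth Kernels and ReLU Networks}\label{sec:lower}

It was shown in~\cite{BMM} that Gaussian classifiers which fit noisy labels have very large norms. For methods like SMO, a large norm translates directly into a long running time. By a \emph{pair method} we mean any procedure that starts at $\alpha=0$ and makes moves $t(e_i-e_j)$, with the indices chosen in any way and $t$ chosen to minimize $F$.

We will use the following expansion. On the unit sphere $r^2=2-2\langle x,z\rangle$. For $\nu<1$, expanding the exponential under the integral shows that $K_\nu$ and $H_\nu$ both have the form
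\begin{equation}\label{eq:taylor}
\sum_{m\ge0}b_m\langle x,z\rangle^m,\qquad 0\le b_0\le C,\qquad0\le b_m\le C\,\frac{\Gamma(m-\nu)}{m!}\le Cm^{-1-\nu}\quad(m\ge1).
\end{equation}

\begin{theorem}\label{th:lower}
Consider interpolation without an offset. For all large $n$ there are data with labels $\pm1$ on which every pair method needs at least the following number of epochs to reach $\|f_\alpha-f^*\|_\cH\le\frac12\|f^*\|_\cH$:
\begin{enumerate}
\item $c(\log n)^\nu$ for $K_\nu$ with $\nu<1$, with all distances in $[1/8,2]$;
\item $c\,n^{2\nu-2}$ for $K_\nu$ with $\nu>1$, with $x_i=i/n\in\R$;
\item $c\,n^{n-3}$ for the Gaussian kernel, with $x_i=i/n\in\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $y_0=0$ and $J=\max_{i\ne j}|y_i-y_j|/\rho_{ij}$, over $0\le i,j\le n$. A move $v$ with exact line search has gain $\frac12\|v\|_K^2$ and satisfies $y^Tv\le J\|v\|_K$. So after moves $v_1,\ldots,v_T$,
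\begin{equation}\label{eq:reach}
\|\alpha\|_K^2=2F(\alpha)+2y^T\alpha\le\sum_{p=1}^T\big(2J\|v_p\|_K-\|v_p\|_K^2\big)\le J^2T .
\end{equation}
The required accuracy thus forces $T\ge\|f^*\|_\cH^2/(4J^2)$. For uniformly random labels, $\|f^*\|_\cH^2=y^TK^{-1}y$ has mean $\tr K^{-1}$. We choose labels for which it is at least this large. It remains to bound $J$ and the trace.

1. Let $d=\lfloor\log_4(n/2)\rfloor$. By comparing volumes, a maximal $1/8$-separated subset of the unit ball of $\R^{d-1}$ has at least $8^{d-1}$ points. This is at least $n$ for large $n$. Lift $n$ of them to the upper half of the unit sphere in $\R^d$. Their distances lie in $[1/8,2]$, so $J\le C$.

In Eq.~\ref{eq:taylor} the terms with $m\le d$ give a matrix of rank at most $\binom{2d}d\le n/2$. The other terms give a positive semidefinite matrix of trace at most $Cnd^{-\nu}$. Let $z_1,\ldots,z_N$, with $N\ge n/2$, be an orthonormal basis of the null space of the first matrix. Then
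\[
\tr K^{-1}\ge\sum_k\frac1{z_k^TKz_k}\ge\frac{N^2}{\sum_kz_k^TKz_k}\ge c\,nd^{\nu}.
\]

2. Here $1-K(r)\ge cr^2$ for $r\le1$, so $J^2\le Cn^2$. Let $v$ be the coefficient vector of an $m$-th finite difference on $m+1$ consecutive points that include $x_i$. Then $|v_i|\ge1$, so $(K^{-1})_{ii}\ge1/(v^TKv)$. With $\xi\sim\mathcal N(0,2a)$,
\begin{equation}\label{eq:diff}
\sum_{j,k}v_jv_ke^{-ar_{jk}^2}=\E\Big(2\sin\frac{\xi}{2n}\Big)^{2m}\le\min\Big\{4,\ \frac{2am}{n^2}\Big\}^m .
\end{equation}
Take $m=\lfloor\nu\rfloor+1$ and integrate as in Eq.~\ref{eq:matern}. This gives $v^TKv\le Cn^{-2\nu}$, so $\tr K^{-1}\ge cn^{1+2\nu}$.

3. Again $J^2\le Cn^2$. Eq.~\ref{eq:diff} with $a=1/2$ and $m=n-1$ gives $v^TKv\le n^{-(n-1)}$, so $\tr K^{-1}\ge n^n$.
\end{proof}

\noindent{\bf Remark.} The data in part~1 have $\ell\le5$, so Theorem~\ref{th:epochs} is tight on them. Eq.~\ref{eq:reach} also shows that two features of that theorem cannot be dropped. If only single coefficients may change, it holds with $J=1$. Two oppositely labeled points at distance $h$ then need $1/(2h)$ steps, even with the Laplacian kernel. Also, a cusp alone is not enough. Take the non-radial kernel $e^{-\|x-z\|_1}$ and alternating labels on the corners of a square of side $h$ parallel to the axes. Then $\|f^*\|_\cH^2=4/(1-e^{-h})^2$ and $J^2=2/(1-e^{-h})$, so every pair method needs $1/(2h)$ steps.

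\paragraph{Smooth kernels and general linear systems.} Other algorithms can beat the bounds in parts~2 and~3. However, a smooth kernel is nearly linear on a small ball, and this familiar ``flat limit'' shows what a nearly quadratic algorithm would have to achieve.

\begin{proposition}\label{pr:hard}
Let $K$ be the Gaussian kernel or $K_\nu$ with $\nu>1$. Suppose that, for all data with real labels in any dimension, the interpolant can be computed from the pairwise distances to relative RKHS error $\epsilon$ in $n^2\polylog(nD/\epsilon)$ operations. Then every system $Av=y$ with $\mu I\preceq A\preceq I$ can be solved to relative error $\epsilon$ in the $A$-norm in $n^2\polylog(n/(\mu\epsilon))$ operations.
\end{proposition}

\begin{proof}
These kernels satisfy $K(r)=1-br^2+O(r^{2+\delta})$ for some $b,\delta>0$. For $K_\nu$ this holds because the density in Eq.~\ref{eq:matern} has a finite moment of order greater than one. Let $z_1,\ldots,z_n$ be vectors with Gram matrix $A$, and take the $2n$ points $\pm hz_i$ with labels $\pm y_i$. Their distances lie in $[h\sqrt{2\mu},2h]$. Each can be read off from $A$ in $O(1)$ operations, without computing the $z_i$.

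The kernel matrix has the block form $\left(\begin{smallmatrix}U&V\\V&U\end{smallmatrix}\right)$. The matrix $\tilde A=(U-V)/(4bh^2)$ differs from $A$ by $O(h^\delta)$ in each entry. For $\epsilon\le1/2$ and $h=c(\epsilon\mu/n)^{1/\delta}$ we get $(1-\epsilon)A\preceq\tilde A\preceq(1+\epsilon)A$.

The interpolant has coefficients $(\tilde A^{-1}y,-\tilde A^{-1}y)/(4bh^2)$. Vectors of the forms $(v,-v)$ and $(v',v')$ are $K$-orthogonal. So if $(\alpha^+,\alpha^-)$ has relative error $\epsilon$, then $2bh^2(\alpha^+-\alpha^-)$ approximates $\tilde A^{-1}y$ with relative error $\epsilon$ in the $\tilde A$-norm. It therefore approximates $A^{-1}y$ with relative error $O(\epsilon)$ in the $A$-norm.
\end{proof}

\noindent No such solver for general dense systems is known (see~\cite{DS}).

\paragraph{ReLU networks.} Consider a fully connected ReLU network without biases, with $L$ hidden layers and inputs on the unit sphere. Its tangent kernel at infinite width~\cite{JGH} is a function $\Theta_L$ of $t=\langle x,z\rangle$. It is given by $\Sigma_0=\Theta_0=t$ and
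\[
\Sigma_j=k_1(\Sigma_{j-1}),\qquad\Theta_j=\Sigma_j+\Theta_{j-1}\,k_0(\Sigma_{j-1}),
\]
where $k_0(t)=\frac12+\frac1\pi\arcsin t$ and $k_1(t)=\frac1\pi+\int_0^tk_0$. Since $k_0(1)=k_1(1)=1$, we have $\Theta_L(1)=L+1$. Chen and Xu~\cite{CX} compared this kernel with the Laplacian one through their Taylor coefficients. The same approach gives what we need.

\begin{proposition}\label{pr:ntk}
For $L\ge2$ the kernel $\Theta_L/(L+1)$ is $\frac12$-rough on the unit sphere, with a constant that depends only on $L$. Hence Theorems~\ref{th:epochs} and~\ref{th:sparse} apply to it in every dimension.
\end{proposition}

\begin{proof}
As $0\le k_1'\le1$ and $k_1(1)=1$, we have $t\le\Sigma_j\le1$. Hence $1-\Sigma_j\le r^2/2\le r$ and $1-k_0(\Sigma_j)\le\frac1\pi\arccos t\le r/2$. Also $|\Theta_{j-1}|\le j$. Therefore
\[
j+1-\Theta_j=(1-\Sigma_j)+(j-\Theta_{j-1})+\Theta_{j-1}\big(1-k_0(\Sigma_{j-1})\big)\le(j-\Theta_{j-1})+(1+j/2)\,r,
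\]
and the first condition in Eq.~\ref{eq:rough} follows by induction.

All the functions in the recursion have non-negative Taylor coefficients. Comparing coefficient by coefficient,
\[
\Theta_j\ge\tfrac12\Theta_{j-1},\qquad\Theta_2\ge\Theta_1\,k_0(k_1(t))\ge\Big(\frac1\pi+\frac{t\arcsin t}\pi\Big)\Big(\frac12+\frac t{2\pi}\Big).
\]
The coefficient of $t^m$ in $t\arcsin t$ is at least $cm^{-3/2}$ for even $m\ge2$. So for every $m\ge0$ the coefficient of $t^m$ in $\Theta_L$ is at least $c\,2^{-L}(m+1)^{-3/2}$, with $c$ absolute. Each $\langle x,z\rangle^m$ is positive semidefinite, so Eq.~\ref{eq:taylor} gives the second condition.
\end{proof}

\end{document}
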